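# Between Uniform and Strong Equivalence: Characterizations and Complexity under Restricted Dependencies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two logic programs are strongly equivalent if no added program separates their answer sets, and uniformly equivalent if no added set of facts does. Restricting the form of the individual added rules is known to yield nothing in between. We ask what happens if one restricts instead the transitive positive dependency relation of the added program, independently of the names of atoms. For finite propositional disjunctive programs, we characterize all resulting notions by selections of SE-models and show that there are continuum many. For restrictions preserved under unions of atom-disjoint programs, we prove a dichotomy: equivalence is coNP-complete if the restriction is just a bound $k\in\{1,2,\dots,\infty\}$ on the size of positive loops, and $\Pi^P_2$-hard otherwise. The case $k=1$, *tight equivalence*, lies strictly between uniform and strong equivalence. Unless NP = coNP, it is the weakest of all our notions that is in coNP. For function-free programs with variables, where uniform equivalence is undecidable, equivalence under ground contexts with loops of size at most $k$ is decidable and co-NEXPTIME-complete.

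**Keywords:** answer set semantics, uniform equivalence, strong equivalence, tight programs, computational complexity.

## 1 Introduction

Whether a program $P$ may be replaced by a program $Q$ depends on the *contexts* $R$ that may later be added to it. Strong equivalence [13] admits every context, and uniform equivalence [1] admits only facts. Eiter, Fink, and Woltran [3] compare the two in depth and find that the more permissive notion is the more expensive one: strong equivalence is coNP-complete, whereas uniform equivalence is $\Pi^P_2$-complete. With variables, the former is decidable and the latter is not [2].

One would therefore like a notion that permits more replacements than strong equivalence at the same cost. Varying the form of the rules in $R$ does not help, since this only reproduces the known notions [15, 3, 18]. But a context can be simple as a whole, even if its rules have arbitrary form.

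**Notions of Equivalence.** Two examples from [3] show what is at stake.

**Example 1.** The programs $\{a\leftarrow \mathit{not}\,b;\ a\leftarrow b\}$ and $\{a\leftarrow \mathit{not}\,c;\ a\leftarrow c\}$ are uniformly equivalent and are separated by $\{b\leftarrow a\}$. This context is *tight*, that is, free of positive recursion [4].

**Example 2.** The programs $\{a\vee b\}$ and $\{a\leftarrow \mathit{not}\,b;\ b\leftarrow \mathit{not}\,a\}$ are uniformly equivalent and are separated by $\{a\leftarrow b;\ b\leftarrow a\}$. As we shall see, no tight context separates them.

This suggests our question. *Which notions of equivalence arise from restricting the positive dependencies that a context may create, and which of them are as easy to decide as strong equivalence?*

**Main Contributions.** We formalize such restrictions as *dependency classes* of contexts (Definition 1). Programs are finite, and propositional except in the last item.

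- Every dependency class has a model-theoretic characterization, with SE-models and UE-models as the extreme cases. Distinct classes give distinct notions, and there are continuum many (Theorems 1 and 2).
- Among the dependency classes closed under atom-disjoint unions, equivalence is coNP-complete for those given by a bound $k\in\{1,2,\dots,\infty\}$ on loop size. It is $\Pi^P_2$-hard for all others (Theorem 6).
- Even without this closure property, a dependency class that omits a single tight program has a $\Pi^P_2$-hard equivalence problem (Corollary 2).
- For function-free programs with variables and ground contexts, every finite bound on loop size gives a co-NEXPTIME-complete problem (Theorem 7). Thus enlarging the contexts from facts to tight programs turns an undecidable problem into a decidable one. The reason is that a shortest counterexample yields a skew Bollobás system of set pairs.

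**Related Work.** The closest framework is Woltran's $\langle\mathcal H,\mathcal B\rangle$-equivalence [18], which generalizes the relativized notions of [3] by fixing the alphabets of heads and bodies. It was developed further by Truszczyński and Woltran [16] and by Fink [5]. Those context classes refer to particular atoms and are closed under arbitrary unions. The only dependency classes closed under arbitrary unions are the two extreme ones, in line with the observation of Pearce and Valverde [15]. Modular equivalence [14, 8] forbids positive recursion *between* a module and its context, while we restrict the context itself.

We use the unfounded sets of Leone, Rullo, and Scarcello [11], which Gebser et al. [7] applied to strong and uniform equivalence. Our test contexts refine the unary ones of [13, 18], and the form of Theorem 1 follows the treatment of UE-models in [3].

**Structure of the paper.** Section 2 fixes notation, and Section 3 characterizes the new notions. Section 4 treats bounded loops. Section 5 proves the dichotomy, with one combinatorial lemma deferred to the Appendix. Section 6 deals with variables, and Section 7 concludes.

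## 2 Preliminaries

Let $\mathcal A$ be a countably infinite set of atoms. A rule $r$ has a disjunctive head $H(r)$, a positive body $B^+(r)$, and a negative body $B^-(r)$. Programs and interpretations are finite. We write $\mathit{Atm}(P)$ for the atoms of $P$, $P^Y$ for its Gelfond–Lifschitz reduct, and $\mathit{AS}(P)$ for its answer sets.

A pair $(X,Y)$ with $X\subseteq Y$ is an *SE-model* of $P$ if $Y\models P$ and $X\models P^Y$. It is *total* if $X=Y$. The *UE-models* are the total SE-models together with those non-total ones in which $X$ is maximal for the given $Y$. Strong equivalence $\equiv_s$ amounts to equality of SE-models [17], and uniform equivalence $\equiv_u$ to equality of UE-models [3].

Let $Y\models P$. A rule $r$ *supports* $V\subseteq Y$ in $Y$ if

$$Y\text{ satisfies the body of }r,\qquad H(r)\cap Y\subseteq V,\qquad B^+(r)\cap V=\emptyset .$$

Let $\mathit{Unf}(P,Y)$ consist of the nonempty $V\subseteq Y$ that no rule of $P$ supports. These *unfounded sets* are exactly the $V$ for which $(Y\setminus V,Y)$ is a non-total SE-model of $P$. Hence

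$$Y\in \mathit{AS}(P\cup R)\iff Y\models P\cup R\ \text{ and }\ \mathit{Unf}(P,Y)\cap \mathit{Unf}(R,Y)=\emptyset. \tag{1}$$

If $Y\models P$ and $Y\not\models Q$, then the set of facts $Y$ separates $P$ from $Q$.

A *shape* is a finite set with a preorder $\le$. Its *clusters* are the classes of the relation $x\le y\le x$. A down-set is *nontrivial* if it is neither empty nor the whole shape. An *embedding* is an injection that preserves $\le$; it need not preserve incomparability.

The *dependency preorder* $\le_R$ of a program $R$ is the least preorder on $\mathcal A$ with $x\le_R y$ whenever $x\in B^+(r)$ and $y\in H(r)$ for some $r\in R$. The *shape of $R$* is $(\mathit{Atm}(R),\le_R)$.

## 3 Equivalence under Restricted Dependencies

### 3.1 Dependency Classes

**Definition 1.** For a class $\mathcal C$ of programs, let $\mathit{Sh}(\mathcal C)$ consist of the shapes that embed into $(\mathcal A,\le_R)$ for some $R\in\mathcal C$. A nonempty class $\mathcal C$ is a *dependency class* if it contains every program whose shape is in $\mathit{Sh}(\mathcal C)$. It is *additive* if $R\cup R'\in\mathcal C$ whenever $R,R'\in\mathcal C$ share no atom. We write $P\equiv_{\mathcal C}Q$ if $\mathit{AS}(P\cup R)=\mathit{AS}(Q\cup R)$ for all $R\in\mathcal C$.

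Informally, an admissible context stays admissible when atoms are renamed or dependencies are dropped. Every dependency class contains all sets of facts, so $\equiv_{\mathcal C}$ lies between $\equiv_u$ and $\equiv_s$. A shape that embeds into a member of $\mathit{Sh}(\mathcal C)$ is itself a member.

**Example 3.** Let $\mathcal L_k$ be the class of programs whose clusters have at most $k$ atoms, and write $\equiv_k$ for $\equiv_{\mathcal L_k}$. Then $\equiv_\infty$ is strong equivalence. Up to tautological rules, $\mathcal L_1$ is the class of tight programs, and we call $\equiv_1$ *tight equivalence*. Each $\mathcal L_k$ is an additive dependency class. Others arise by bounding the length of dependency chains, or the number of atoms on which any one atom depends.

For a shape $\pi$ on a set $U\subseteq Y$, define the *probe*

$$R(\pi,Y)=(Y\setminus U)\cup\{y\leftarrow x\mid x\le_\pi y,\ x\ne y\}.$$

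It belongs to a dependency class $\mathcal C$ iff $\pi\in \mathit{Sh}(\mathcal C)$. Part (b) of the next lemma is the familiar argument behind loop formulas [10].

**Lemma 1.**

(a) *$Y\models R(\pi,Y)$, and $\mathit{Unf}(R(\pi,Y),Y)$ consists of the nonempty down-sets of $\pi$.*

(b) *If $Y\models R$ and $U\in \mathit{Unf}(R,Y)$, then every nonempty down-set of $(U,\le_R)$ is in $\mathit{Unf}(R,Y)$.*

*Proof.* For (a), note that $Y\setminus V$ satisfies the probe iff $V$ is a down-set of $\pi$.

For (b), suppose that $r\in R$ supports a down-set $V$. Since $Y\models r$, there is some $y\in H(r)\cap V$. Since $r$ does not support $U$, there is some $x\in B^+(r)\cap U$. Then $x\le_R y$, so $x\in V$, a contradiction. ∎

### 3.2 Introducing $\mathcal C$-Models

**Definition 2.** An SE-model $(X,Y)$ of $P$ is a *$\mathcal C$-model* of $P$ if it is total, or if some shape $\pi\in \mathit{Sh}(\mathcal C)$ on $Y\setminus X$ has no nontrivial down-set in $\mathit{Unf}(P,Y)$. Such a $\pi$ is a *witness*. The set of $\mathcal C$-models of $P$ is $M_{\mathcal C}(P)$.

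If $\mathcal C$ allows no dependencies between distinct atoms, every subset of a witness is a down-set, and we obtain the UE-models. If $\mathcal C=\mathcal L_\infty$, a single cluster is always a witness, and we obtain the SE-models.

**Theorem 1.** *For a dependency class $\mathcal C$ and programs $P,Q$, the following are equivalent:*

(i) *$P\equiv_{\mathcal C}Q$;*

(ii) *$M_{\mathcal C}(P)=M_{\mathcal C}(Q)$;*

(iii) *$M_{\mathcal C}(P)\subseteq \mathit{SE}(Q)$ and $M_{\mathcal C}(Q)\subseteq \mathit{SE}(P)$.*

*In (iii), it suffices to consider pairs over $\mathit{Atm}(P\cup Q)$.*

*Proof.* (i) ⇒ (ii): The classical models of $P$ and $Q$ agree, since $\mathcal C$ contains all sets of facts. Let $\pi$ witness $(Y\setminus U,Y)\in M_{\mathcal C}(P)$. For a nonempty down-set $V$ of $\pi$, put $R_V=R(\pi|_V,Y)\in\mathcal C$.

If $V\neq U$, then $Y\in \mathit{AS}(P\cup R_V)$ by (1) and Lemma 1(a). Hence $Y\in \mathit{AS}(Q\cup R_V)$, and so $V\notin \mathit{Unf}(Q,Y)$. On the other hand, $Y\notin \mathit{AS}(P\cup R_U)=\mathit{AS}(Q\cup R_U)$. Thus some nonempty down-set of $\pi$ lies in $\mathit{Unf}(Q,Y)$, and it can only be $U$. Therefore $\pi$ is a witness for $Q$ as well. The other inclusion is symmetric.

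(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i): Again the classical models agree. Suppose, without loss of generality, that $Y\in \mathit{AS}(Q\cup R)\setminus \mathit{AS}(P\cup R)$ for some $R\in\mathcal C$. Choose a minimal $U\in \mathit{Unf}(P,Y)\cap \mathit{Unf}(R,Y)$. By Lemma 1(b) and minimality, $(U,\le_R)$ witnesses $(Y\setminus U,Y)\in M_{\mathcal C}(P)$. Hence $U\in \mathit{Unf}(Q,Y)$, contradicting (1).

Finally, let $T=\mathit{Atm}(P\cup Q)$ and $(X,Y)\in M_{\mathcal C}(P)\setminus \mathit{SE}(Q)$. Then $(X\cap T,Y\cap T)\in \mathit{SE}(P)\setminus \mathit{SE}(Q)$. If this pair is not total, restrict a witness $\pi$ for $(X,Y)$ to $T$. Each nontrivial down-set of the restriction is the trace on $T$ of its down-closure in $\pi$, which is also nontrivial. So the restriction is a witness for $(X\cap T,Y\cap T)$. ∎

### 3.3 Comparing the Notions

The following construction serves both to separate notions and to prove hardness. For a formula $\Delta$ over $G\cup U$ and sets $J\subseteq G$, $V\subseteq U$, let $\Delta(J,V)$ be its truth value under $J\cup V$.

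**Lemma 2.** *Let $G$ and $U\ne\emptyset$ be disjoint finite sets of atoms. Let $\Delta$ be a DNF over $G\cup U$ such that $\Delta(J,\emptyset)$ and $\Delta(J,U)$ are false for all $J$. One can construct in polynomial time programs $P,Q$ such that, for every dependency class $\mathcal C$, we have $P\not\equiv_{\mathcal C}Q$ iff*

(∗) *there are $J\subseteq G$ and a shape $\tau\in \mathit{Sh}(\mathcal C)$ on $U$ such that $\Delta(J,V)$ holds for every nontrivial down-set $V$ of $\tau$.*

*Proof.* Delete the contradictory terms of $\Delta$. With new atoms $\bar g$, let $Q$ contain

$$g\leftarrow \mathit{not}\,\bar g;\quad \bar g\leftarrow \mathit{not}\,g;\quad \leftarrow g,\bar g\quad(g\in G),\qquad\qquad \leftarrow \mathit{not}\,u\quad(u\in U),$$

and one further rule for each term of $\Delta$. The head of this rule consists of the atoms of $U$ that occur positively in the term, and its positive body of those that occur negatively. Its negative body contains $\mathit{not}\,\bar g$ for each literal $g$ of the term, and $\mathit{not}\,g$ for each literal $\neg g$. The head is nonempty, because $\Delta(J,\emptyset)$ is always false. Let $P=Q\cup\{\bigvee U\leftarrow\}$.

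Over $\mathit{Atm}(P)$, the models of both programs are the sets $Y_J=U\cup J\cup\{\bar g\mid g\in G\setminus J\}$. No unfounded set meets $Y_J\setminus U$. The rule for a term supports $V\subseteq U$ in $Y_J$ iff the term is true under $J\cup V$. Hence

$$\mathit{Unf}(Q,Y_J)=\{V\mid \emptyset\neq V\subseteq U,\ \Delta(J,V)\text{ is false}\},\qquad \mathit{Unf}(P,Y_J)=\mathit{Unf}(Q,Y_J)\setminus\{U\},$$

and $U\in \mathit{Unf}(Q,Y_J)$. By Theorem 1(iii), $P\not\equiv_{\mathcal C}Q$ iff some $(Y_J\setminus U,Y_J)$ is a $\mathcal C$-model of $Q$. This is (∗). ∎

**Theorem 2.** *For dependency classes $\mathcal C$ and $\mathcal D$, the relation $\equiv_{\mathcal C}$ implies $\equiv_{\mathcal D}$ iff $\mathcal D\subseteq\mathcal C$. The additive classes alone yield continuum many notions.*

*Proof.* The if direction is trivial. For the converse, let $\pi$ be the shape of a program in $\mathcal D\setminus\mathcal C$. Apply Lemma 2 with $G=\emptyset$ and with $\Delta$ true exactly at the nontrivial down-sets of $\pi$. All down-sets of a shape $\tau$ are down-sets of $\pi$ iff ${\le_\pi}\subseteq{\le_\tau}$. So (∗) holds for $\mathcal D$ and fails for $\mathcal C$.

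For $j\geq2$, the *$j$-crown* has elements $a_i,b_i$ ($i\in\mathbb Z_j$) with $a_i<b_i$ and $a_i<b_{i+1}$. Its comparability graph is a cycle of length $2j$, so no crown embeds into another. For $S\subseteq\{2,3,\dots\}$, take the programs into whose shape no $j$-crown with $j\in S$ embeds. These dependency classes are pairwise distinct, and they are additive because crowns are connected. ∎

## 4 Contexts with Bounded Loops

The clusters of a shape can be arranged linearly, consistently with its order, and doing so only removes down-sets. Definition 2 thus takes a simple form for $\mathcal L_k$.

**Proposition 1.** *A non-total SE-model $(X,Y)$ of $P$ is an $\mathcal L_k$-model of $P$ iff there is a chain $Y=X_0\supset X_1\supset\dots\supset X_n=X$ such that each step removes at most $k$ atoms and $X_i\not\models P^Y$ for $0<i<n$.*

For a UE-model, *every* chain of single deletions from $Y$ to $X$ must avoid intermediate models of $P^Y$. For an $\mathcal L_1$-model, *some* chain must do so. This change of quantifier is why tight equivalence is easier to decide.

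**Example 4.** Let $Y=\{a_0,\dots,a_k\}$ with $k\ge1$, and

$$P=\{a_0\vee\dots\vee a_k\},\qquad Q=\Big\{\bigvee\nolimits_{j\ne i}a_j\leftarrow \mathit{not}\,a_i\ \Big|\ 0\le i\le k\Big\}.$$

Over $Y$, their SE-models differ only in $(\emptyset,Y)$, which belongs to $Q$. As $Q^Y$ is empty, a chain for this pair must remove all $k+1$ atoms at once. So $P\equiv_kQ$, but $P\not\equiv_{k+1}Q$. The case $k=1$ is Example 2.

Chains can be long. We now replace them by sequences of rules, whose length can be bounded in terms of rule size alone.

**Definition 3.** Let $Y\models P$ and $\emptyset\ne U\subseteq Y$. Let $r_1,\dots,r_n$, $n\ge1$, be rules of $P$ whose bodies are true in $Y$. Put $H_i=H(r_i)\cap Y$, $B_i=B^+(r_i)\cap U$, and $B_0=U$. The rules form a *$k$-support sequence* for $(U,Y)$ in $P$ if

- (S1) $H_j\subseteq U$ and $H_j\cap B_i=\emptyset$ for $1\le j\le i\le n$;
- (S2) $|H_i\cap B_{i-1}|\le k$ for $1\le i\le n$;
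- (S3) $B_n=\emptyset$.

We use the skew version of Bollobás's inequality.

**Proposition 2** (Frankl [6], Kalai [9]). *Let $(E_i,F_i)$, $1\le i\le m$, be pairs of disjoint sets with $|E_i|\le b$ and $|F_i|\le h$. If $E_i\cap F_j\ne\emptyset$ for all $i<j$, then $m\le\binom{h+b}{h}$.*

**Theorem 3.** *Let $1\le k<\infty$, and let $P$ and $Q$ have the same classical models.*

(a) *$P\not\equiv_kQ$ iff, possibly after exchanging $P$ and $Q$, there are a model $Y$ and a set $U\in \mathit{Unf}(Q,Y)$ such that $(U,Y)$ has a $k$-support sequence in $P$.*

(b) *If the rules of $P$ have at most $h$ head atoms and $b$ positive body atoms, then a shortest such sequence has length at most $2\binom{h+b}{h}$.*

*Proof.* (a) Let $R\in\mathcal L_k$ and $Y\in \mathit{AS}(P\cup R)\setminus \mathit{AS}(Q\cup R)$. By (1), there is some $U\in \mathit{Unf}(Q,Y)\cap \mathit{Unf}(R,Y)$. List the clusters of $(U,\le_R)$ from the bottom up, and let $V_i$ be the union of the first $i$. By Lemma 1(b) and (1), each $V_i$ with $i\ge1$ is supported by some $r_i\in P$. Thus $H_i\subseteq V_i$ and $B_i\cap V_i=\emptyset$. This gives (S1) and (S3). It also gives $H_i\cap B_{i-1}\subseteq V_i\setminus V_{i-1}$, whence (S2).

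Conversely, take a $k$-support sequence and put $T_i=H_1\cup\dots\cup H_i$. By (S1), $r_i$ supports every set between $T_i$ and $U\setminus B_i$. We build a chain from $\emptyset$ to $U$:

1. Add $H_1$ in one step.
2. For $i=2,\dots,n$, pass from $T_{i-1}$ to $T_i$ by adding the new atoms of $H_i\setminus B_{i-1}$ one at a time, and then $H_i\cap B_{i-1}$ at once.
3. Add the remaining atoms of $U$ one at a time.

By (S2), each step adds at most $k$ atoms. Every nonempty member of the chain is supported by one of the $r_i$, where (S3) covers the last phase. Let $\pi$ be the shape whose down-sets are the members of this chain. Then $R(\pi,Y)\in\mathcal L_k$. By (1) and Lemma 1(a), $Y$ is an answer set of $P\cup R(\pi,Y)$ but not of $Q\cup R(\pi,Y)$.

(b) If $B_i\cap H_j=\emptyset$ for some $i\ge1$ and $j\ge i+2$, then deleting $r_{i+1},\dots,r_{j-1}$ preserves (S1)–(S3). So in a shortest sequence, the pairs $(B_i,H_i)$ with odd $i$ satisfy the hypotheses of Proposition 2. ∎

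**Corollary 1.** *If all heads in $P\cup Q$ have at most $k\ge1$ atoms, then $P\equiv_kQ$ iff $P\equiv_sQ$.*

*Proof.* Suppose $P\not\equiv_sQ$. If the classical models differ, then $P\not\equiv_kQ$. Otherwise, up to symmetry, some $U\in \mathit{Unf}(Q,Y)$ is supported by a rule of $P$. That rule alone is a $k$-support sequence. The converse is trivial. ∎

By Example 4, this bound is sharp. In particular, positive recursion in the context is needed only to detect disjunction.

## 5 Computational Complexity

Table 1 summarizes the results of this section and the next. The class of contexts is fixed, and the input consists of $P$ and $Q$.

| Contexts | Propositional | With variables |
|---|---|---|
| facts | $\Pi^P_2$-complete [3] | undecidable [2] |
| $\mathcal L_k$, $1\le k<\infty$ | **coNP-complete** | **co-NEXPTIME-complete** |
| $\mathcal L_\infty$ | coNP-complete (see [3]) | co-NEXPTIME-complete [2] |
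| any other additive dependency class | **$\Pi^P_2$-hard** | not classified here |

*Table 1: Complexity of equivalence checking. New results are in bold.*

### 5.1 Upper Bounds

**Theorem 4.** *For $1\le k\le\infty$, deciding $P\equiv_kQ$ is coNP-complete. If a dependency class $\mathcal C$ is recognizable in polynomial time, then deciding $P\equiv_{\mathcal C}Q$ is in $\Pi^P_2$.*

*Proof.* To refute equivalence, guess a pair $(X,Y)$ over $\mathit{Atm}(P\cup Q)$ that violates Theorem 1(iii). A total pair can be checked directly. For a non-total pair and $\mathcal L_k$, also guess the chain of Proposition 1. For general $\mathcal C$, guess a witness $\pi$, test $R(\pi,Y)\in\mathcal C$, and ask an NP oracle whether some nontrivial down-set of $\pi$ is unfounded.

For coNP-hardness, read a CNF as a positive program $P$. Then $P\equiv_k\{\bot\}$ iff $P$ has no classical model. ∎

### 5.2 A Criterion for Hardness

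Fix $k\geq1$, and let $K$ be a single cluster of size $k$. For a shape $\sigma$, let $m\sigma$ consist of $m$ mutually incomparable copies of $\sigma$. Let $K^\ell$ be a chain of $\ell$ copies of $K$. Let $\langle p,\sigma,q\rangle$ result from placing $K^p$ entirely below $\sigma$ and $K^q$ entirely above it.

**Theorem 5.** *Let $\mathcal C$ be a dependency class such that, for some $k$, we have $mK\in \mathit{Sh}(\mathcal C)$ for all $m$, but $K^\ell\notin \mathit{Sh}(\mathcal C)$ for some $\ell$. Then deciding $P\equiv_{\mathcal C}Q$ is $\Pi^P_2$-hard.*

We want the down-sets of the shape $\tau$ in (∗) to run through all assignments of a formula. The difficulty is that $\tau$ may be any admissible shape, and additional dependencies can hide assignments. The next lemma, proved in the Appendix, shows that a condition of polynomial size forces $\tau$ to keep many elements independent.

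Let $Z$ be a shape with a greatest element, and consider $\pi=\langle p,mZ,q\rangle$ on a set $U$. Let $Z_1,\dots,Z_m$ be the copies of $Z$, let $z_i$ be a greatest element of $Z_i$, and let $M=Z_1\cup\dots\cup Z_m$. Call $V\subseteq U$ *$t$-regular* if

- (R1) $V$ is a down-set of the shape obtained from $\pi$ by making the elements of $M$ pairwise incomparable; and
- (R2) if $|V\cap M|\le t$ or $|M\setminus V|\le t$, then $V\cap M$ is a down-set of $mZ$.

All down-sets of $\pi$ are $t$-regular.

**Lemma 3.** *Under the hypothesis of Theorem 5, there are constants $p,q,t,e$ and a shape $Z$ with a greatest element such that, for all $m\ge1$:*

(a) *$\pi=\langle p,mZ,q\rangle\in \mathit{Sh}(\mathcal C)$;*

(b) *if $\tau\in \mathit{Sh}(\mathcal C)$ is a shape on $U$ all of whose down-sets are $t$-regular, then $\{x\in M\mid x\le_\tau z_i\}=Z_i$ for all but at most $e$ indices $i$.*

*Proof of Theorem 5.* We reduce from the truth of $\Phi=\forall G\,\exists y_1\dots y_n\,\varphi$, where $\varphi$ is a CNF. By adding two variables, we may assume that $\varphi$ contains the unit clauses $y_1$ and $\neg y_2$.

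Apply Lemma 3 with $m=(e+1)n$, and index the copies of $Z$ by pairs $(j,i)$ with $0\le j\le e$ and $1\le i\le n$. For $V\subseteq U$, let $V[j]$ be the assignment that makes $y_i$ true iff $z_{j,i}\in V$. Let $\Delta(J,V)$ state that

$$\emptyset\ne V\ne U,\qquad V\text{ is $t$-regular},\qquad \varphi(J,V[j])\text{ is false for }j=0,\dots,e .$$

This is a conjunction of $e+5$ conditions, each with a DNF computable in polynomial time. That is clear for $V\ne\emptyset$, for $V\neq U$, and for the negated copies of $\varphi$. For (R1), one term says that $V$ contains $K^p$ and avoids $K^q$, and $p+q$ further terms list the remaining down-sets. Condition (R2) excludes a list of at most $2(|M|+1)^t$ values of $V\cap M$. View these as bit strings, and take a term for each minimal string of length at most $|M|$ that is a prefix of none of them. Since $e$ is constant, multiplying out gives a DNF for $\Delta$ in polynomial time.

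By Lemma 2, it remains to show that (∗) holds iff $\Phi$ is false. If $\varphi(J,\cdot)$ is unsatisfiable for some $J$, then $J$ and $\tau=\pi$ satisfy (∗).

Conversely, let $J$ and $\tau$ satisfy (∗). Then all down-sets of $\tau$ are $t$-regular. By Lemma 3(b), there is a $j$ such that $\{x\in M\mid x\le_\tau z_{j,i}\}=Z_{j,i}$ for all $i$. Suppose that an assignment $\alpha$ satisfies $\varphi(J,\cdot)$. Let $V$ be the down-closure in $\tau$ of those $z_{j,i}$ for which $\alpha$ makes $y_i$ true. Then $V[j]=\alpha$, so $\Delta(J,V)$ is false. But $V$ is nontrivial, since it contains $z_{j,1}$ and omits $z_{j,2}$. This contradicts (∗). Hence $\varphi(J,\cdot)$ is unsatisfiable, and $\Phi$ is false. ∎

### 5.3 The Dichotomy

**Theorem 6.** *Let $\mathcal C$ be an additive dependency class. If $\mathcal C=\mathcal L_k$ for some $1\le k\le\infty$, then deciding $P\equiv_{\mathcal C}Q$ is coNP-complete. Otherwise it is $\Pi^P_2$-hard, and it is $\Pi^P_2$-complete if $\mathcal C$ is recognizable in polynomial time.*

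*Proof.* By Theorem 4, only $\Pi^P_2$-hardness remains. Every shape embeds into any sufficiently large cluster. So if cluster sizes in $\mathit{Sh}(\mathcal C)$ are unbounded, then $\mathcal C=\mathcal L_\infty$.

Otherwise, let $k$ be the largest cluster size. By additivity, $mK\in \mathit{Sh}(\mathcal C)$ for all $m$. Every shape with clusters of size at most $k$ embeds into some $K^\ell$. Hence either $\mathcal C=\mathcal L_k$, or some $K^\ell$ is missing from $\mathit{Sh}(\mathcal C)$ and Theorem 5 applies. ∎

**Example 5.** Let $\mathcal C_k$ consist of the programs in $\mathcal L_{k+1}$ in which no cluster of size $k+1$ lies below another such cluster. Along the chain $\mathcal L_1\subset\mathcal C_1\subset\mathcal L_2\subset\mathcal C_2\subset\cdots$, equivalence is alternately coNP-complete and $\Pi^P_2$-complete.

Without additivity, there are further notions in coNP. For instance, allowing at most one cluster of size two, and none larger, leads to chains with at most one double step. However, none of these notions improves on tight equivalence.

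**Corollary 2.** *For every dependency class $\mathcal C$, additive or not, either $\mathcal L_1\subseteq\mathcal C$ or deciding $\equiv_{\mathcal C}$ is $\Pi^P_2$-hard. Hence, unless NP = coNP, every $\equiv_{\mathcal C}$ that is in coNP implies tight equivalence.*

*Proof.* Take $k=1$. The shapes $mK$ always belong to $\mathit{Sh}(\mathcal C)$. If all $K^\ell$ do, then $\mathcal L_1\subseteq\mathcal C$. Otherwise Theorem 5 applies. ∎

## 6 DATALOG Programs

Now let $P$ and $Q$ be finite function-free programs with variables, disjunction, and negation, without built-in predicates. A *domain* is a finite nonempty set $D$ of constants that includes those of $P\cup Q$. Let $P_D$ be the instantiation of $P$ over $D$. We define $P\equiv_kQ$ to mean that $P_D\equiv_kQ_D$ for every domain $D$.

For safe programs, answer sets do not change when the domain is enlarged. The definition then says that $P\cup R$ and $Q\cup R$ have the same answer sets for every ground $R\in\mathcal L_k$. In particular, $\equiv_1$ guarantees this for every safe context with no positive recursion among its predicates.

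**Theorem 7.** *Let $1\le k<\infty$. Suppose that $P\cup Q$ has $c$ constants, and that each rule has at most $v$ variables, $h$ head atoms, and $b$ positive body atoms. If $P\not\equiv_kQ$, then $P_E\not\equiv_kQ_E$ for some domain $E$ with*

$$|E|\le c+1+2v\binom{h+b}{h}.$$

*Deciding $P\equiv_kQ$ is co-NEXPTIME-complete, also for safe programs.*

*Proof.* Let $P_D\not\equiv_kQ_D$. By Theorem 3, up to symmetry, one of two cases holds.

1. Some model $Y$ of $Q_D$ violates a rule $r_1\in P_D$. In this case put $n=1$.
2. There are a common model $Y$, a set $U\in \mathit{Unf}(Q_D,Y)$, and a $k$-support sequence $r_1,\dots,r_n$ for $(U,Y)$ in $P_D$ with $n\le2\binom{h+b}{h}$.

Let $E$ consist of the constants of $P\cup Q$, those of $r_1,\dots,r_n$, and one arbitrary element of $D$. Then $E$ obeys the bound, $r_1,\dots,r_n\in P_E\subseteq P_D$, and $Q_E\subseteq Q_D$. Put $T=\mathit{Atm}(P_E\cup Q_E)$ and $Y'=Y\cap T$.

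In the first case, $Y'$ satisfies $Q_E$ and violates $r_1$. In the second case, $Y'$ satisfies both $P_E$ and $Q_E$. The set $U'=U\cap T$ contains $H_1$, which is nonempty because $Y$ satisfies both $r_1$ and its body. A rule of $Q_E$ supporting $U'$ in $Y'$ would support $U$ in $Y$, so $U'\in \mathit{Unf}(Q_E,Y')$. The sets $H_i$ and $B_i$ with $i\ge1$ are unchanged, so $r_1,\dots,r_n$ is a $k$-support sequence for $(U',Y')$. Thus either the classical models of $P_E$ and $Q_E$ differ, or Theorem 3(a) applies. In both cases $P_E\not\equiv_kQ_E$.

For input size $N$, we have $|E|=2^{O(N)}$, and $P_E$ and $Q_E$ have size $2^{O(N^2)}$. The names of the new constants are irrelevant. To refute equivalence, we may therefore guess $|E|$, instantiate, and run the NP procedure of Theorem 4.

For hardness, satisfiability of function-free clause sets (the Bernays–Schönfinkel class) is NEXPTIME-complete [12]. Read such a set as a positive program $P$. By Herbrand's theorem, $P\equiv_k\{\bot\}$ iff it is unsatisfiable. To make $P$ safe, guard each variable by a new predicate whose facts list the constants, adding a constant if there is none. This preserves satisfiability. ∎

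## 7 Conclusion and Further Work

Restricting the dependencies of a context yields continuum many notions between uniform and strong equivalence. Among the additive restrictions, bounds on loop size are exactly those that keep equivalence in coNP, unless NP = coNP. Tight equivalence is the most permissive of them. It justifies replacements that strong equivalence rejects, and it has the same complexity, with or without variables.

We have not classified the non-additive classes to which Theorem 5 does not apply. The decidability frontier for programs with variables also remains open beyond the classes $\mathcal L_k$. Our hardness proof uses rules of unbounded length, so that frontier need not match Theorem 6. A further task is to combine dependency classes with the alphabet restrictions of [3, 18].

## Appendix: Proof of Lemma 3

Write $\mathcal S=\mathit{Sh}(\mathcal C)$. Since $K^\ell\notin\mathcal S$, every cluster of a shape in $\mathcal S$ has fewer than $k\ell$ elements.

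**Choice of $p$ and $q$.** Consider the pairs $(p,q)$ with $\langle p,mK,q\rangle\in\mathcal S$ for all $m$. The pair $(0,0)$ qualifies, and every such pair has $p+q<\ell$. Fix one with $p+q$ largest. Then there is an $s\geq1$ with

$$\langle p+1,sK,q\rangle\notin\mathcal S\qquad\text{and}\qquad\langle p,sK,q+1\rangle\notin\mathcal S. \tag{2}$$

**Choice of $Z$.** A *cone* is a shape that has a greatest element and whose cluster sizes are multiples of $k$. A cone $Z$ is *repeatable* if $\langle p,mZ,q\rangle\in\mathcal S$ for all $m$. The cone $K$ is repeatable. A cone with more than $sk$ elements contains $s$ disjoint copies of $K$ below a further one, so by (2) it is not repeatable. Fix a repeatable cone $Z$ of largest size. This gives (a).

**Choice of $t$ and $e$.** Put $t=(s+1)k+k\ell$. Let $N$ be the number of isomorphism types of cones $Z'$ with $|Z|<|Z'|\le t$. None of them is repeatable, so there is an $m_0$ with

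$$\langle p,m_0Z',q\rangle\notin\mathcal S\quad\text{for all these }Z'. \tag{3}$$

Put $e=t^2Nm_0$.

Now let $\tau$ be as in (b), and let $\rho$ be its restriction to $M$. For $x\in M$, let ${\downarrow}x$ and ${\uparrow}x$ be the down-set and the up-set generated by $x$ in $\rho$. Applying (R1) to the principal down-sets of $\tau$ shows that $\tau$ retains the chain $K^p$ below $M$ and the chain $K^q$ above $M$. Therefore

$$\text{if }\sigma\text{ embeds into }\rho,\text{ then }\langle p,\sigma,q\rangle\in\mathcal S. \tag{4}$$

Partition each cluster of $mZ$ into *blocks* of size $k$, and call a set *small* if it has at most $t$ elements. Every down-set of $\rho$ is the trace on $M$ of its down-closure in $\tau$. By (R2), small down-sets of $\rho$ are thus down-sets of $mZ$, and small up-sets of $\rho$ are up-sets of $mZ$. In particular, both are unions of blocks. A cluster of $\rho$ inside a small down-set is the difference of two small down-sets, so it too is a union of blocks. The same holds for a cluster inside a small up-set.

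**Every ${\downarrow}x$ and every ${\uparrow}x$ is small.** Suppose $|{\downarrow}x|>t$. Adding the clusters of ${\downarrow}x$ one at a time from the bottom up, we find a down-set $D\subseteq{\downarrow}x$ with

$$(s+1)k=t-k\ell<|D|\le t .$$

So $D$ consists of more than $s+1$ blocks, each lying within a cluster of $\rho$. A maximal cluster of $\rho$ above $x$ is a small up-set, and hence contains a block $B$. At least $s$ blocks of $D$ differ from $B$, and all of them lie below $B$. By (4), $\langle p,sK,q+1\rangle\in\mathcal S$, contradicting (2). The argument for ${\uparrow}x$ is dual and uses the other half of (2).

**There are at most $e$ exceptions.** Each ${\downarrow}z_i$ is small, so it contains $Z_i$ and its clusters are unions of blocks. It is therefore a cone with at most $t$ elements. Call $i$ *exceptional* if ${\downarrow}z_i\ne Z_i$.

An element $x$ lies in ${\downarrow}z_i$ iff $z_i\in{\uparrow}x$, which happens for at most $t$ indices $i$. Hence each ${\downarrow}z_i$ meets ${\downarrow}z_j$ for at most $t^2$ indices $j$, including $j=i$. If more than $e$ indices were exceptional, a greedy choice would give $Nm_0$ exceptional indices with pairwise disjoint cones. Among these cones, $m_0$ would be isomorphic to a single $Z'$ with $|Z|<|Z'|\le t$. Then $m_0Z'$ would embed into $\rho$, and (4) would contradict (3). This proves (b). ∎
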